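# Asymptotically Shortest Simultaneous Confidence Intervals for Large Cross-Covariance Matrices in a Gaussian Wavelet Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Efromovich and Smirnova proposed Bonferroni-type simultaneous confidence intervals for the cross-covariances between $p_1$ and $p_2$ voxel signals observed at $n$ time points. This paper finds, with the exact asymptotic constant, how far such intervals can be shortened in the minimax sense. The signals are arbitrary apart from an energy bound, and the noise is Gaussian with known fixed levels. The number of retained wavelet coefficients is proportional to $n$, and $p_1p_2\to\infty$ under growth conditions that include all polynomial rates. Bonferroni intervals are asymptotically minimax if and only if $\max(p_1,p_2)\le n^{1+o(1)}$. For larger matrices they can be shortened without any sparsity assumption. Lower bounds are proved for the largest and the average width, and one randomized, nonconstructive procedure attains both. For square matrices the possible savings approach, but do not exceed, $(2-\sqrt2)/4\approx14.6\%$ of the largest width and $1-1/\sqrt2\approx29.3\%$ of the average width.

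**Keywords:** Confidence interval; Large-p-small-n; Lower bound; Minimaxity; Sharp constant; Wavelet

## Introduction

A voxel-level study of brain connectivity requires inference about thousands of cross-covariances at once. Efromovich and Smirnova [1] model each voxel by a nonparametric regression and estimate a cross-covariance by the inner product of two vectors of empirical wavelet coefficients. Their simultaneous intervals use a multiplier asymptotic to $\sqrt{2\ln(p_1p_2)}$. They close by suggesting that, after thresholding, fewer comparisons and shorter intervals should be possible.

We ask how short the intervals can be if any method is allowed and rows of the matrix may be dense. The answer depends on a special feature of the model in [1]: noise enters the two factors of the matrix rather than its entries. Consequently other voxels carry information about a given pair, even though the signals are unrelated parameters and the noises are independent.

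Earlier work treats different questions. Minimax rates for sparse covariance matrices are given in [2,3], and pooling across a cross-covariance matrix through its singular values is studied in [4]. Gaussian approximation and the bootstrap calibrate intervals around sample estimates [5,6], and optimal widths for high-dimensional means are studied in [7]. We show that, in the present model, recalibration around the natural estimator cannot reduce the worst-case largest width.

The closest results concern sparse normal means. They include sparse confidence sets [8] and the threshold $\sqrt{2\ln(d-k)}+\sqrt{2\ln k}$ for recovering $k$ nonzero means out of $d$ [9]. A similar sum of two roots appears below, although nothing is assumed to be sparse. We know of no earlier sharp bound for simultaneous intervals in the model of [1].

Section Methods and Theory states the model and the theorems. Section fMRI Application relates them to the design used in [1], and Section Results evaluates the possible savings. All proofs are in the Appendix.

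## Methods and Theory

Let $\theta_i,\kappa_j\in\mathbb R^N$ be the retained wavelet coefficients of the signals in the two hemispheres, where $i\le p_1$ and $j\le p_2$. As in [1], we observe

$$\tilde\theta_i=\theta_i+n^{-1/2}\tau\xi_i,\qquad \tilde\kappa_j=\kappa_j+n^{-1/2}\nu\eta_j,\tag{1}$$

with independent standard normal vectors $\xi_i,\eta_j$. The targets are $\sigma_{ij}=\langle\theta_i,\kappa_j\rangle$, and the parameter class is

$$\mathcal F=\{\|\theta_i\|\le1,\ \|\kappa_j\|\le1\ \text{ for all } i,j\}.$$

Put

$$L=\ln(p_1p_2),\qquad D=\min(p_1p_2,\ np_1,\ np_2),\qquad a=\sqrt{2L},\qquad b=\sqrt{2\ln D}.$$

**Assumption A.** The levels $\tau,\nu>0$ are fixed and known. As $n\to\infty$,

$$N/n\to\lambda\in(0,1],\qquad L\to\infty,\qquad L^3\ln^2n=o(n),\qquad \liminf b/a>0 .$$

The last three conditions hold whenever $p_1p_2\to\infty$ at most polynomially in $n$. The last one also holds whenever $\ln p_1\asymp\ln p_2$.

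Define

$$\omega_0^2=\tau^2+\nu^2,\qquad \omega_1^2=\tau^2+\nu^2+\lambda\tau^2\nu^2 .$$

For signals of unit energy, the natural estimator $\tilde\sigma_{ij}=\langle\tilde\theta_i,\tilde\kappa_j\rangle$ has variance asymptotic to $\omega_1^2/n$. Hence the intervals of [1, Theorem 1(b)], taken with exact standard deviations, have worst-case half-width asymptotic to

$$w_B=n^{-1/2}\omega_1a .$$

A *system* is a data-dependent, possibly randomized, family of intervals $[l_{ij},u_{ij}]$. It has level $1-\alpha$ on a class if, at every parameter in the class, it covers all the targets with probability at least $1-\alpha$. Let $W_{\max}$ and $W_{\rm ave}$ be the largest and the average of its $p_1p_2$ half-widths. Their optimal values turn out to be

$$w_{\max}=n^{-1/2}\max\Big\{\omega_0a,\ \omega_1\frac{a+b}2\Big\},\qquad w_{\rm ave}=n^{-1/2}\max\{\omega_0a,\ \omega_1b\}.\tag{2}$$

**Theorem 1.** *Let Assumption A hold and fix $\alpha,\delta\in(0,1)$.*

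*(a) Every sequence of systems of level $1-\alpha$ on $\mathcal F$ satisfies*

$$\liminf_n\sup_{\mathcal F}\mathbb P\{W_{\max}\ge(1-\delta)w_{\max}\}\ge1-\alpha,$$

$$\liminf_n\sup_{\mathcal F}\mathbb P\{W_{\rm ave}\ge(1-\delta)w_{\rm ave}\}\ge1-\alpha .$$

*(b) The same bounds hold for the cross-correlations $\rho_{ij}=\sigma_{ij}/(\|\theta_i\|\|\kappa_j\|)$, on the subclass where all norms lie in $[1-\delta,1]$.*

*(c) If the intervals in (a) are centered at $\tilde\sigma_{ij}$, the first bound holds with $w_B$ in place of $w_{\max}$.*

**Theorem 2.** *Let Assumption A hold and fix $\delta>0$. There are randomized systems such that*

$$\inf_{\mathcal F}\mathbb P\big\{\sigma_{ij}\in[l_{ij},u_{ij}]\ \text{for all }i,j,\quad W_{\max}\le(1+\delta)w_{\max},\quad W_{\rm ave}\le(1+\delta)w_{\rm ave}\big\}\to1 .$$

Formula (2) reflects two kinds of pairs. For all but about $D$ pairs, a pooled estimator removes the noise-by-noise term $\lambda\tau^2\nu^2$ from the variance. It does so even at tail probabilities of order $1/(p_1p_2)$, which gives $\omega_0a$. The remaining, exceptional pairs are covered by the natural estimator with only $D$ comparisons, which gives $\omega_1b$. The data cannot always tell which kind a pair belongs to. Some intervals must therefore cover both possibilities, and this gives $\omega_1(a+b)/2$.

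The proof of Theorem 2 borrows three ideas:

- the chain-rule argument behind correlation rounding [10];
- decomposition of a measure by noisy observations, known as stochastic localization [11,12];
- splitting a Gaussian observation into independent copies [13].

The main new step is a nonlinear shrinkage estimator with a sharp tail bound under an arbitrary prior (Lemmas 2 and 3).

## fMRI Application

The study in [1] has $n=256$ and keeps $N=56$ coefficients, so $N/n=7/32$. Each of its 11 slices has about 100 voxels per hemisphere.

For a single slice $D=p_1p_2$, and (2) equals the Bonferroni half-width. If all slices are analyzed together, then $p_1\approx p_2\approx1100$ and $b/a\approx0.95$. Formula (2) then allows a saving of about 5% in average width and 3% in largest width, and less if the noise is small. These figures evaluate a first-order asymptotic formula and are not finite-sample guarantees.

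## Results

Since $\omega_0<\omega_1$, either quantity in (2) is asymptotic to $w_B$ exactly when $b/a\to1$. Also $L-\ln D=\max\{0,\ln(\max(p_1,p_2)/n)\}$, and $b^2\ge a^2/2$ when $p_1=p_2$. This gives the following consequence of the two theorems.

**Corollary.** *Under Assumption A, and for either criterion, $w_B$ is the asymptotically minimax half-width if and only if $\max(p_1,p_2)\le n^{1+o(1)}$. If $p_1=p_2$, then*

$$w_{\rm ave}/w_B\ge1/\sqrt2,\qquad w_{\max}/w_B\ge(2+\sqrt2)/4 .$$

*If $p_1=p_2=n^{\beta+o(1)}$ with $\beta\ge1$, and $\varkappa=\sqrt{(1+\beta)/(2\beta)}$, then*

$$\frac{w_{\rm ave}}{w_B}\to\max\Big\{\frac{\omega_0}{\omega_1},\ \varkappa\Big\},\qquad \frac{w_{\max}}{w_B}\to\max\Big\{\frac{\omega_0}{\omega_1},\ \frac{1+\varkappa}2\Big\}.$$

The table shows the two limits, as average / largest, for $\lambda=7/32$.

| Noise level | $\beta\le1$ | $\beta=2$ | $\beta=4$ | $\beta\to\infty$ |
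|---|---|---|---|---|
| $\tau=\nu=1$ | 1 / 1 | 0.949 / 0.949 | 0.949 / 0.949 | 0.949 / 0.949 |
| $\tau=\nu=2$ | 1 / 1 | 0.866 / 0.933 | 0.834 / 0.895 | 0.834 / 0.854 |
| $\tau=\nu=4$ | 1 / 1 | 0.866 / 0.933 | 0.791 / 0.895 | 0.707 / 0.854 |

## Conclusions

Under Assumption A, formula (2) gives the exact first-order limit on improving the simultaneous cross-covariance intervals of [1] over signals of bounded energy. Improvement begins when the number of voxels exceeds the number of time points by a polynomial factor. Reducing the largest width requires moving the centers of the intervals.

Two questions remain open. Theorem 2 uses the minimax theorem, so it does not supply a practical algorithm. For cross-correlations only the lower bound has been proved.

## Appendix

### Conventions and standard facts

Multiply $\theta_i,\tilde\theta_i$ by $R_1=\sqrt n/\tau$ and $\kappa_j,\tilde\kappa_j$ by $R_2=\sqrt n/\nu$, keeping the names of the parameters. The model becomes

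$$Y_i=\theta_i+\xi_i,\qquad X_j=\kappa_j+\eta_j,\qquad\|\theta_i\|\le R_1,\quad\|\kappa_j\|\le R_2 .$$

Put $v=R_1^2+R_2^2$ and $V=v+N$, both of order $n$. Up to factors $1+o(1)$, the quantities $n^{-1/2}\omega_0$ and $n^{-1/2}\omega_1$ become $\sqrt v$ and $\sqrt V$. By symmetry assume $p_1\ge p_2$, so that $D=p_2\min(p_1,n)$.

"Whp" means with probability tending to one. Constants $C$ depend only on $\tau,\nu,\lambda$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. We use the Gaussian concentration, Poincaré and logarithmic Sobolev inequalities [14], and three further facts.

**(F1)** Fix $\epsilon>0$ and let $0\le x\le a$. Consider jointly Gaussian standard normal variables whose pairwise correlations are uniformly $o(1)$. Among any given $\lceil e^{x^2/2+\epsilon L}\rceil$ of them, whp one exceeds $x$. This follows from Slepian's comparison [15] with equicorrelated variables.

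If there are at least $p_1p_2/2$ variables and $x^2\le a^2-8\epsilon L$, then whp at least $e^{(a^2-x^2)/2-2\epsilon L}$ exceed $x$. To see this, form disjoint groups of the preceding size and apply Markov's inequality to the number of groups with no exceedance.

**(F2)** For probability measures, $\int f\,d\mu\le{\rm KL}(\mu\|\pi)+\ln\int e^fd\pi$. In particular, $\mu(E)\le({\rm KL}(\mu\|\pi)+\ln2)/\ln(1/\pi(E))$.

**(F3)** Let $U\sim\mathcal N(\theta,I/s)$ with $s\le1$ and $\|\theta\|\le R_1$. If $M$ is symmetric, $\|M\|\le1$ and $|u|\le s/4$, then diagonalizing $M$ gives

$$\mathbb E\exp\{u(U^TMU-{\rm tr}M/s-\theta^TM\theta)\}\le\exp(Cu^2n/s^2).$$

### Proof of Theorem 1

Any random seed is counted as part of the data. The uniform estimates in Steps 1–3 follow from binomial, Gaussian and chi-square tail bounds, with a union bound over $O(e^{2L})$ events.

**Step 1. The prior.** Let $0<\mu\le2a$, to be chosen later, and put

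$$\zeta=1/\ln L,\qquad N_0=\lfloor\zeta N\rfloor,\qquad q=\frac{D}{p_1p_2L^2},\qquad c=\frac{\mu}{\zeta^2\sqrt N}.$$

A prime denotes the first $N_0$ coordinates of a vector, and a double prime denotes the rest. Draw independently

$$\theta_i'\sim\mathcal N\Big(0,\frac{(1-\zeta)R_1^2}{N_0}I\Big),\qquad\kappa_j'\sim\mathcal N\Big(0,\frac{(1-\zeta)R_2^2}{N_0}I\Big),\qquad\kappa_j''\sim\mathcal N(0,\zeta^2I),$$

and variables $\chi_{ij}$ equal to $1,-1,0$ with probabilities $q,q,1-2q$. Set

$$\theta_i''=c\sum_j\chi_{ij}\kappa_j''.$$

Call a pair *null* if $\chi_{ij}=0$. Whp all but $o(p_1p_2)$ pairs are null.

Whp every row and column has at most $d=Cn/L^2$ non-null pairs, because $L^3=o(n)$. Note that $c^2d=o(1)$. It follows that whp, uniformly,

$$\|\theta_i\|^2=(1-\zeta+o(\zeta))R_1^2,\qquad\|\kappa_j\|^2=(1-\zeta+o(\zeta))R_2^2 .$$

Thus the parameter lies whp in the classes of both (a) and (b).

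The vector $c\sum_{l\ne j}\chi_{il}\kappa_l''$ is independent of $\kappa_j''$ and has norm $o(\sqrt n)$. Hence whp, uniformly,

$$\langle\theta_i'',\kappa_j''\rangle=\sqrt N\mu\chi_{ij}+o(\sqrt{nL}).$$

**Step 2. The first block.** Conditionally on the data and all second-block variables, including $\chi$,

$$\theta_i'=\hat\theta_i+c_1\xi_i^*,\qquad\kappa_j'=\hat\kappa_j+c_2\eta_j^* .$$

Here $\hat\theta_i,\hat\kappa_j$ are the posterior means, $c_1,c_2\to1$, and the starred vectors are independent standard normal.

Whp the vectors $\hat\theta_i$ have norms $(1+o(1))R_1$ and pairwise cosines $O(\sqrt{L/N_0})=o(1)$. The same holds for the $\hat\kappa_j$, with $R_2$. Also $\max|\langle\xi_i^*,\eta_j^*\rangle|=O(\sqrt{N_0L})$. Therefore, with $\hat\sigma_{ij}=\langle\hat\theta_i,\hat\kappa_j\rangle$, whp and uniformly,

$$\sigma_{ij}=\hat\sigma_{ij}+\sqrt v\,G_{ij}+\sqrt N\mu\chi_{ij}+o(\sqrt{nL}).\tag{3}$$

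Here $G_{ij}$ is the standardized version of $c_1\langle\xi_i^*,\hat\kappa_j\rangle+c_2\langle\hat\theta_i,\eta_j^*\rangle$. Under the stated conditioning, (F1) applies to the $G_{ij}$.

**Step 3. Posterior odds.** Let $\mathcal H_{ij}$ be generated by the data, all $\chi_{kl}$ except $\chi_{ij}$, and all $\kappa_l''$ with $l\ne j$. Define

$$O_{ij}=\frac{\mathbb P(\chi_{ij}=1\mid\mathcal H_{ij})}{\mathbb P(\chi_{ij}=0\mid\mathcal H_{ij})},\qquad Z_{ij}=\frac{\langle\xi_i'',\eta_j''\rangle}{\|\eta_j''\|}.$$

We claim that whp, uniformly over null pairs,

$$\ln O_{ij}=(b^2-a^2)/2+\mu Z_{ij}-\mu^2/2+o(L).\tag{4}$$

After known terms are subtracted, the relevant observations are $X_j''$ and $E_k=c\chi_{kj}\kappa_j''+\xi_k''$, $k\le p_1$. If $E_i$ is omitted, the posterior of $\kappa_j''$ is $\mathcal N(\check\kappa,\varsigma^2I)$, where

$$\varsigma^{-2}=\zeta^{-2}+1+c^2\sum_{k\ne i}\chi_{kj}^2,\qquad\check\kappa=\varsigma^2\Big(X_j''+c\sum_{k\ne i}\chi_{kj}E_k\Big).$$

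Since $c^2d=o(1)$, we have $\varsigma\sim\zeta$ and $\big\|c\check\kappa-\mu\eta_j''/\|\eta_j''\|\big\|=o(\mu)$. The vector inside this norm is independent of $\xi_i''$. So $\langle\xi_i'',c\check\kappa\rangle=\mu Z_{ij}+o(L)$.

The conditional law of $E_i$ is $\mathcal N(0,I)$ if $\chi_{ij}=0$. If $\chi_{ij}=1$, it is $\mathcal N(c\check\kappa,(1+\gamma)I)$ with $\gamma=c^2\varsigma^2=O(L/(\zeta^2n))$. At $E_i=\xi_i''$ the log-likelihood ratio equals

$$\frac{\langle\xi_i'',c\check\kappa\rangle-\|c\check\kappa\|^2/2}{1+\gamma}+\frac{\gamma\|\xi_i''\|^2}{2(1+\gamma)}-\frac{N-N_0}2\ln(1+\gamma).$$

The last two terms sum to $O(N\gamma^2+\gamma\sqrt{NL})=o(L)$. The prior log-odds are $(b^2-a^2)/2+o(L)$, and (4) follows.

Next let $\mathcal A$ be any set of pairs determined by the data, and let $K$ count its pairs with $\chi_{ij}=1$. The count omitting $(i,j)$ is $\mathcal H_{ij}$-measurable. Conditioning each summand on $\mathcal H_{ij}$ gives, for every integer $k\ge1$,

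$$\mathbb E\Big[\mathbf 1\{K<k\}\sum_{(i,j)\in\mathcal A\ \text{null}}O_{ij}\Big]=\mathbb E[K\mathbf 1\{K\le k\}]\le k.\tag{5}$$

**Step 4. Consequences of coverage.** Fix $\epsilon>0$. Let $x,x'\in[0,a]$ and $y\in\mathbb R$ be deterministic. Outside an event of probability $o(1)$, simultaneous coverage implies the following two statements.

(I) At most $e^{x^2/2+\epsilon L}$ null pairs have $l_{ij}>\hat\sigma_{ij}-\sqrt v\,x+\epsilon\sqrt{nL}$.

(II) The set $\mathcal A=\{u_{ij}<\hat\sigma_{ij}+\sqrt v\,x'+\sqrt N\mu-\epsilon\sqrt{nL}\}$ contains at most

$$\exp\{(a^2-b^2+x'^2+\mu^2)/2-\mu y+3\epsilon L\}$$

null pairs with $Z_{ij}\ge y$.

If (I) failed, (F1) would give one such pair with $G_{ij}<-x$. By (3) that pair would not be covered.

For the same reason, coverage forces $K<k=\lceil e^{x'^2/2+\epsilon L}\rceil$. By (5) and Markov's inequality, the odds of the null pairs in $\mathcal A$ then sum to at most $e^{x'^2/2+2\epsilon L}$. Now (4) gives (II).

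The mirror images of (I) and (II), for the opposite endpoints, hold by the same arguments with signs reversed.

**Step 5. Choice of parameters.** Fix $\phi\in(0,1)$. Take $\epsilon$ so small that $(1-\phi^2)b^2\ge20\epsilon L$ for large $n$. Put

$$(x',y')=\phi b(\sqrt v,\sqrt N)/\sqrt V .$$

First apply (I) and its mirror image with $x=\phi a$. For any $\mu$, all but $o(p_1p_2)$ intervals have half-width at least $\phi\sqrt v\,a-\epsilon\sqrt{nL}$. This gives the first term of both maxima in (2).

For the average width take $\mu=y'$ and $y=-L^{1/4}$. Whp all but $o(p_1p_2)$ pairs are null with $|Z_{ij}|\le L^{1/4}$. The bound in (II) is at most $e^{L-6\epsilon L}$. By (II) and its mirror image, all but $o(p_1p_2)$ intervals have half-width at least $\phi\sqrt V\,b-\epsilon\sqrt{nL}$.

For the largest width take $(x,y)=\phi a(\sqrt v,\sqrt N)/\sqrt V$ and $\mu=y+y'$. Write $Q=e^{(a^2-y^2)/2}$. Conditionally on $\chi$ and $\eta$, (F1) applies to the $Z_{ij}$. So whp at least $Qe^{-2\epsilon L}$ null pairs have $Z_{ij}\ge y$. The bounds in (I) and (II) are at most $Qe^{-9\epsilon L}$ and $Qe^{-7\epsilon L}$. Some pair therefore belongs to neither set, and its interval has length at least

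$$\sqrt v(x+x')+\sqrt N(y+y')-2\epsilon\sqrt{nL}=\phi\sqrt V(a+b)-2\epsilon\sqrt{nL}.$$

Under each prior, with probability at least $1-\alpha-o(1)$, the parameter lies in the class and coverage holds. Taking $\phi$ near one and $\epsilon$ small proves (a).

For (b), whp $\max|\sigma_{ij}|=O(\sqrt{nL/\zeta})$. Hence $R_1R_2\rho_{ij}=(1+O(\zeta))\sigma_{ij}$ also satisfies (3), and the same proof applies.

For (c), draw the signals independently and uniformly from the spheres of radii $R_1$ and $R_2$. Then

$$\langle Y_i,X_j\rangle-\sigma_{ij}=\langle\theta_i,\eta_j\rangle+\langle\xi_i,X_j\rangle,$$

and whp $\|X_j\|^2\sim R_2^2+N$ uniformly. Put $(y,x)=\phi a(R_1,\sqrt{R_2^2+N})/\sqrt V$. Given the signals, (F1) yields at least $e^{(a^2-y^2)/2-2\epsilon L}$ pairs whose first term exceeds $R_1y$. Given also the $X_j$, it yields one of these whose second term exceeds $\|X_j\|x$. The largest error is thus whp at least $(\phi-o(1))\sqrt V\,a$. ∎

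### Proof of Theorem 2

Fix $\epsilon\in(0,1/2)$. Direct integration gives, for $|u|<1$,

$$\mathbb Ee^{u(\langle Y_i,X_j\rangle-\sigma_{ij})}=(1-u^2)^{-N/2}\exp\Big\{\frac{u^2(\|\theta_i\|^2+\|\kappa_j\|^2)+2u^3\sigma_{ij}}{2(1-u^2)}\Big\}.$$

Consequently, for $0\le x\le2a$,

$$\mathbb P\{|\langle Y_i,X_j\rangle-\sigma_{ij}|>\sqrt Vx\}\le e^{-x^2/2+o(L)}.\tag{6}$$

By rescaling, (6) remains true if the noise variance of $Y_i$ is $1+o(1)$.

If $p_1\le n$, then $b=a$, and the intervals $\langle Y_i,X_j\rangle\pm(1+\epsilon)\sqrt Va$ suffice. Assume from now on that $p_1>n$, so that $L\ge\ln n$ and $D=np_2$.

Redefine $\zeta=\max\{1/\ln n,\ (L^3\ln^2n/n)^{1/8}\}$, which tends to zero. Put

$$m_0=\lceil6\zeta^{-2}\ln(N+1)\rceil,\qquad m=m_0\lceil2L\rceil,\qquad s=\zeta/m,\qquad h=\zeta s^2,$$

and let $t_1=a/\sqrt v$ and $t_2=\epsilon t_1$. Then

$$\ln m=o(L),\qquad L\le C\zeta hn,\qquad t_1^2\le C\zeta h.\tag{7}$$

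We first treat one pair $(\theta,\kappa)$ with an arbitrary finitely supported prior on the two balls. All remainders are uniform in the prior.

By sufficiency, $Y$ can be randomized into vectors that are independent given $\theta$:

$$U_1,\dots,U_m\sim\mathcal N(\theta,I/s),\qquad\bar Y\sim\mathcal N(\theta,I/(1-\zeta)),\qquad Y=s\sum_kU_k+(1-\zeta)\bar Y .$$

Write $U=(U_1,\dots,U_m)$ and $S_k=\mathbb E[\theta\theta^T\mid U_{\le k}]$. For $0\le k<m$ define the observable events

$$\Gamma_k=\{\|S_{k+1}-S_k\|_1\le\zeta R_1^2\},\qquad\Gamma_k^*=\Gamma_k\cap\{\mathbb P(\Gamma_k\mid U_{\le k})\ge e^{-2L}\}.$$

The first lemma shows that, on these events, all bounded quadratic forms in $\theta$ concentrate.

**Lemma 1.** *The probability that no $\Gamma_k^*$ occurs is at most $(m+1)e^{-2L}$. On $\Gamma_k^*$, let $S=S_k$, and let $\pi$ be the law of $\theta$ given $U_{\le k}$ and $\Gamma_k$. Then, for every symmetric $M$ with $\|M\|\le1$,*

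$$\int\exp\{h(\theta^TM\theta-{\rm tr}MS)\}\,d\pi\le e^{C\zeta hn}.\tag{8}$$

*Proof.* The matrices $\varrho_k={\rm diag}(S_k/R_1^2,\ 1-{\rm tr}S_k/R_1^2)$ are positive semidefinite, have unit trace, and form a martingale. Their entropies $H_k=-{\rm tr}\,\varrho_k\ln\varrho_k$ lie in $[0,\ln(N+1)]$.

The matrix Pinsker inequality [16] states that ${\rm tr}\,\varrho'(\ln\varrho'-\ln\varrho)\ge\|\varrho'-\varrho\|_1^2/2$ for such matrices. Hence

$$\mathbb E[\|\varrho_{k+1}-\varrho_k\|_1^2\mid U_{\le k}]\le2\,\mathbb E[H_k-H_{k+1}\mid U_{\le k}].$$

Given the past, $m_0$ consecutive events $\Gamma_k$ therefore all fail with probability at most $2\ln(N+1)/(m_0\zeta^2)\le1/3$. So all $m$ fail with probability at most $e^{-2L}$. Since $\mathbb P(\Gamma_k\setminus\Gamma_k^*)\le e^{-2L}$, the first claim follows.

Let $\Delta=U_{k+1}^TMU_{k+1}-{\rm tr}M/s-\theta^TM\theta$. Then

$$\theta^TM\theta-{\rm tr}MS_{k+1}=\mathbb E[\Delta\mid U_{\le k+1}]-\Delta .$$

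By the Cauchy–Schwarz and Jensen inequalities and (F3), the exponential moment of this variable at $h$, given $U_{\le k}$, is at most $e^{C\zeta hn}$. Replacing $S_{k+1}$ by $S_k$ on $\Gamma_k$ costs a factor $e^{h\zeta R_1^2}$. Conditioning on $\Gamma_k$ costs at most $e^{2L}$. Now use (7). ∎

Given such $\pi$ and $S$, define the smooth, even, convex functions

$$\Phi_t(x)=t^{-2}\ln\int\cosh(t\langle\theta,x\rangle)\,d\pi,\qquad\Phi=\ln(e^{\Phi_{t_1}}+e^{\Phi_{t_2}}).$$

Let $r(x)$ minimize $\Phi(r)+\|x-r\|^2/2$, and put

$$z(x)=x-r(x)=\nabla\Phi(r(x)).$$

Then $z(0)=0$, and the Jacobian of $z$ is $J(x)=I-(I+\nabla^2\Phi(r(x)))^{-1}$. In particular $0\preceq J\preceq I$. Finally let

$$A=S(I+S)^{-1},\qquad\Lambda={\rm tr}A^2S={\rm tr}S-{\rm tr}A-{\rm tr}A^2 .$$

**Lemma 2.** *(i) If $\|x\|\le R_2+2\sqrt N$, then ${\rm tr}\,J(x)^2S\le\Lambda+o(n)$.*

*(ii) Let $X=\kappa+\eta$ with $\|\kappa\|\le R_2$, and put $\bar z=\mathbb E_\eta z(X)$ and $\bar r=\kappa-\bar z$. Then*

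$$2\Phi(\bar r)+\|\bar r\|^2+\mathbb E_\eta\|z(X)\|^2+\Lambda\le v+o(n).$$

*Proof.* Symmetrize $\pi$ under $\theta\mapsto-\theta$. This preserves both (8) and $\Phi$. For $l=1,2$, let $\pi_l\propto e^{t_l\langle\theta,r\rangle}\pi$, where $r=r(x)$. Let $\beta_l=e^{\Phi_{t_l}(r)-\Phi(r)}$, so that $\beta_1+\beta_2=1$.

Differentiation shows that $\nabla^2\Phi(r)$ differs from $\tilde S=\sum_l\beta_l\int\theta\theta^Td\pi_l$ by a matrix of rank at most three. Also

$${\rm KL}(\pi_l\|\pi)=t_l^2\big(\langle\nabla\Phi_{t_l}(r),r\rangle-\Phi_{t_l}(r)\big),\qquad \Phi_{t_l}\ge0 .$$

Therefore $\sum_l\beta_l{\rm KL}(\pi_l\|\pi)\le t_1^2\langle z,r\rangle\le t_1^2\|x\|^2$. Apply (F2) and (8) with $M={\rm sign}(\tilde S-S)$. By (7), this gives $\|\tilde S-S\|_1\le C\zeta(n+\|x\|^2)$. The resolvent identity then yields

$$\|J(x)-A\|_F^2\le\|J(x)-A\|_1\le C\zeta(n+\|x\|^2)+3.\tag{9}$$

For (i), split $S=S'+S''$ into its parts with eigenvalues at most, and greater than, $\zeta^{-1/2}$. Then

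$${\rm tr}(J^2-A^2)S'\le2\zeta^{-1/2}\|J-A\|_1=o(n),$$

$${\rm tr}(J^2-A^2)S''\le{\rm tr}(I-A^2)S''\le2\zeta^{1/2}R_1^2=o(n).$$

For (ii), put $e=z(X)-\bar z-A\eta$. The Poincaré inequality and (9) give $\mathbb E\|e\|^2=o(n)$. Thus

$$\mathbb E\|z\|^2=\|\bar z\|^2+{\rm tr}A^2+o(n).$$

Moreover $\mathbb Er(X)=\bar r$, $\ r(X)-(I-A)\eta=\bar r-e$, and $\mathbb E\|z\|^2=O(n)$. By convexity,

$$\Phi(\bar r)\le\mathbb E\Phi(r(X))\le\mathbb E\Phi((I-A)\eta)+\mathbb E\langle z,\bar r-e\rangle=\mathbb E\Phi((I-A)\eta)+\langle\bar z,\bar r\rangle+o(n).$$

For $t\in\{t_1,t_2\}$ we have $t^2/2\le h$. Since ${\rm tr}(I-A)^2S={\rm tr}A-{\rm tr}A^2$, (8) and Jensen's inequality give

$$\mathbb Ee^{t^2\Phi_t((I-A)\eta)}=\int e^{t^2\|(I-A)\theta\|^2/2}d\pi\le e^{t^2c_0},\qquad c_0=\tfrac12({\rm tr}A-{\rm tr}A^2)+C\zeta n .$$

Hence $\mathbb E(\Phi_t((I-A)\eta)-c_0)_+\le t^{-2}=o(n)$. As $\Phi\le\ln2+\max_l\Phi_{t_l}$, it follows that $\mathbb E\Phi((I-A)\eta)\le c_0+o(n)$.

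The left side of (ii) is therefore at most

$$\|\bar z+\bar r\|^2+{\rm tr}A+\Lambda+o(n)\le\|\kappa\|^2+{\rm tr}S+o(n)\le v+o(n).\qquad∎$$

The next lemma allows arbitrary dependence between $\theta$ and $\kappa$. Its only cost is an exceptional event controlled by the mutual information $\mathcal I(Y;\kappa)$.

**Lemma 3.** *There are an estimator $g$ and an event $\mathcal E$, determined by $(\theta,\kappa,U)$, such that $\mathbb P(\mathcal E)\le4\,\mathcal I(Y;\kappa)$ and, for $t\in\{t_1,t_2\}$ and $x>0$,*

$$\mathbb P\{|g-\langle\theta,\kappa\rangle|>x,\ \mathcal E^c\}\le e^{o(L)}\big(e^{-tx+t^2v/2}+e^{-2L}\big).$$

*Proof.* Let $\mathbb P^\otimes$ make $(\theta,U,\bar Y)$ and $(\kappa,X)$ independent, with their original marginal laws. By sufficiency, the density of $(U,\bar Y,\kappa,X)$ under $\mathbb P$ relative to $\mathbb P^\otimes$ is $e^\ell$, where $\ell=\ln\{p(Y\mid\kappa)/p(Y)\}$. Put

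$$\mathcal E=\{\mathbb P(\ell>2\mid\theta,\kappa,U)>1/4\}.$$

Since $\mathcal I(Y;\kappa)=\mathbb E(\ell-1+e^{-\ell})\ge\mathbb P(\ell>2)$, the bound on $\mathbb P(\mathcal E)$ holds.

Suppose that nonnegative functions $F(\theta,U,\kappa,X)$ and $\tilde F(\bar Y,U,\kappa,X)$ satisfy $\mathbb P(\tilde F\ge F\mid\theta,U,\kappa,X)\ge1/2$. On $\mathcal E^c$, the event $\{\tilde F\ge F,\ \ell\le2\}$ has conditional probability at least $1/4$. Hence

$$\mathbb E[F;\mathcal E^c]\le4\,\mathbb E[\tilde F;\ell\le2]\le4e^2\,\mathbb E^\otimes\tilde F.\tag{10}$$

Fix $k$ and work on $\Gamma_k^*$. The objects $\pi,S,z$ are functions of $U_{\le k}$. Under $\mathbb P^\otimes$, given $U_{\le k}$, $\Gamma_k^*$, $\kappa$ and $X$, the law of $\theta$ is $\pi$. Define $g_k=\langle\bar Y,z(X)\rangle$. Then

$$g_k-\langle\theta,\kappa\rangle=\langle\bar Y-\theta,z(X)\rangle+\langle\theta,z(X)-\bar z\rangle-\langle\theta,\bar r\rangle.\tag{11}$$

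*The first term.* Given $(\theta,\kappa,U,X)$, this term is centered normal with variance $\|z(X)\|^2/(1-\zeta)$. Since $z$ is 1-Lipschitz, the variance is at most $\mathbb E_\eta\|z\|^2+o(n)$ outside an event of probability $e^{-2L}$. Discard that event.

*The second term.* Put $M=J(X)^2$ and $F=\mathbf 1_{\Gamma_k^*}\exp\{h(\theta^TM\theta-{\rm tr}MS)\}$. Obtain $\tilde F$ by replacing $\theta^TM\theta$ with

$$\bar Y^TM\bar Y-{\rm tr}M/(1-\zeta)+C\sqrt n .$$

Chebyshev's inequality verifies the condition for (10). By (F3) and (8), $\mathbb E[F;\mathcal E^c]\le e^{C\zeta hn}$. Thus

$$\mathbb P\{\|J(X)\theta\|^2>{\rm tr}J(X)^2S+\sqrt\zeta\,n,\ \Gamma_k^*,\ \mathcal E^c\}\le e^{-\sqrt\zeta hn/2}.$$

Also $\mathbb P\{\|X\|>R_2+2\sqrt N\}\le e^{-N/2}$. Put $K=\sqrt\zeta hn/5$, so that $K/L\to\infty$ by (7). By Lemma 2(i) and Markov's inequality, after discarding an event of probability at most $e^{-K}$, we have on $\Gamma_k^*\cap\mathcal E^c$

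$$\mathbb P\{\|J(X)\theta\|^2>\Lambda+o(n)\mid\theta,\kappa,U\}\le e^{-K}.\tag{12}$$

Fix such $(\theta,\kappa,U)$ and let $f=\pm t\langle\theta,z(X)-\bar z\rangle$. Then $\|\nabla f\|^2=t^2\|J\theta\|^2\le2L$. For $0\le u\le1$, let $P_u$ be the law of $X$ tilted by $e^{uf}$. The logarithmic Sobolev inequality gives

$${\rm KL}(P_u\|P_0)\le\tfrac12u^2\,\mathbb E_{P_u}\|\nabla f\|^2\le L .$$

By (F2), the event in (12) has $P_u$-probability $o(1)$. Herbst's identity [14] now yields

$$\ln\mathbb E_\eta e^f=\int_0^1u^{-2}{\rm KL}(P_u\|P_0)\,du\le t^2\Lambda/2+o(L).$$

*The third term.* Apply (10) to

$$F=\mathbf 1_{\Gamma_k^*}\exp\{\mp t\langle\theta,\bar r\rangle+t^2(\mathbb E_\eta\|z\|^2+\Lambda)/2\},$$

with $\bar Y$ replacing $\theta$ in $\tilde F$. The condition for (10) holds by symmetry of $\bar Y-\theta$. Since $\Phi_t\le\Phi$ and $\|\bar r\|^2=O(n)$, Lemma 2(ii) gives

$$\mathbb E^\otimes\tilde F\le2\,\mathbb E^\otimes\Big[\mathbf 1_{\Gamma_k^*}\exp\Big\{\frac{t^2}2\Big(2\Phi(\bar r)+\frac{\|\bar r\|^2}{1-\zeta}+\mathbb E_\eta\|z\|^2+\Lambda\Big)\Big\}\Big]\le e^{t^2v/2+o(L)}.$$

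Now integrate the exponential of $\pm t$ times (11), first over $\bar Y$, then over $X$, and then over $(\theta,\kappa,U)$. On the retained part of $\Gamma_k^*\cap\mathcal E^c$, the three bounds show that the integral is at most $e^{t^2v/2+o(L)}$.

Let $g=g_k$ for the first $k$ at which $\Gamma_k^*$ occurs, and let $g=0$ if there is none. Markov's inequality, Lemma 1 and a union bound over $m=e^{o(L)}$ values of $k$ finish the proof. ∎

**Completion of the proof.** Choose nets of mesh $(np_1p_2)^{-1}$ in the two balls, each of log-cardinality $O(nL)$. Rounding all signals to the nets changes the law of the data by $o(1)$ in total variation, and changes each $\sigma_{ij}$ by $o(1)$. After enlarging the intervals by $o(1)$, it therefore suffices to treat the nets.

For a finite parameter set and bounded loss, the minimax risk over randomized rules equals the supremum of the Bayes risks [17]. Take the loss to be the indicator that the event in Theorem 2 fails. We must construct, for each prior on the nets, a system whose failure probability is $o(1)$ uniformly in the prior.

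For the pair $(i,j)$, apply Lemma 3 to the conditional law of $(\theta_i,\kappa_j)$ given $Y_1,\dots,Y_{i-1}$. This gives $g_{ij}$ and $\mathcal E_{ij}$. By the chain rule, and because the entropy of each $\kappa_j$ is $O(nL)$,

$$\sum_{i,j}\mathbb P(\mathcal E_{ij})\le4\sum_j\mathcal I(Y_1,\dots,Y_{p_1};\kappa_j)\le Cp_2nL=e^{b^2/2+o(L)}.\tag{13}$$

Let $\bar\sigma_{ij}=\langle\bar Y_i,X_j\rangle$. Given the parameters, it is independent of $\mathcal E_{ij}$ and satisfies (6). Put

$$d_0=(1+\epsilon)\sqrt v\,a,\qquad d_1=(1+\epsilon)\sqrt V\,a,\qquad d_2=\sqrt V(b+\epsilon a).$$

Union bounds show that whp all of the following hold:

- $|\bar\sigma_{ij}-\sigma_{ij}|\le d_1$ for every pair, by (6).
- $|\bar\sigma_{ij}-\sigma_{ij}|\le d_2$ whenever $\mathcal E_{ij}$ occurs, by (6) and (13).
- $|g_{ij}-\sigma_{ij}|\le d_0$ whenever $\mathcal E_{ij}$ does not occur, by Lemma 3 with $t=t_1$.

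Hence whp every $\sigma_{ij}$ lies in the interval

$$[l_{ij},u_{ij}]={\rm conv}\Big(\big([g_{ij}\pm d_0]\cap[\bar\sigma_{ij}\pm d_1]\big)\cup[\bar\sigma_{ij}\pm d_2]\Big).$$

Its half-width never exceeds $\max\{d_0,(d_1+d_2)/2\}\le(1+C\epsilon)w_{\max}$.

If $b>(1-\epsilon)a$, this already gives $W_{\rm ave}\le(1+C\epsilon)w_{\rm ave}$. Otherwise the sum in (13) is $o(p_1p_2)$. Apply Lemma 3 with $t=t_2$ and $x=\epsilon\sqrt v\,a$, and apply (6) with $x=\epsilon a$. They show that whp $|g_{ij}-\bar\sigma_{ij}|\le2\epsilon\sqrt V\,a$ for all but $o(p_1p_2)$ pairs. For these pairs the half-width is at most

$$\max(d_0,d_2)+\epsilon\sqrt V\,a\le(1+C\epsilon)w_{\rm ave}.$$

The other pairs contribute $o(w_{\rm ave})$ to the average. Taking $\epsilon$ small proves the theorem. ∎
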